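\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\ga}{\gamma}
\newcommand{\db}{\bar\partial}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{\bf Universal Rigidity in Polynomial Ensembles\\
and its Failure in the Multiflavor Schwinger Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
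\maketitle

\begin{abstract}
We prove rigidity bounds for every polynomial ensemble on the real line, with constants that depend neither on the size nor on the weights. This class contains the unitary and chiral unitary one-matrix models with arbitrary potential, critical or not, the models with an external source, and the two-matrix model. Compactly supported $C^2$ linear statistics have Gaussian tails, uniformly over all scales. The number of eigenvalues below a point $s$ is a sum of independent Bernoulli variables. Its variance is at most $C\log(2b/a)$ if, with probability at least $1/2$, all eigenvalues lie at a distance between $a$ and $b$ from $s$. We then test the proposal that multicritical matrix models describe Dirac spectra at a chiral critical point. In the continuum Schwinger model on a torus with $N_f>1$ massless flavors, the low eigenvalues follow the multicritical scaling law with $\ka=2N_f/(N_f+1)$. Their number variance, averaged over a dyadic window, is however at least proportional to the mean. No microscopic limit point of this spectrum is a limit of polynomial ensembles. This answers a question of Damgaard, Heller, Narayanan and Svetitsky in the negative.
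\end{abstract}

\section{Introduction}

Random matrices are useful in field theory because many spectral quantities do not depend on the details of the action. The small eigenvalues of the Dirac operator in a phase with broken chiral symmetry are a well known example \cite{SV,ADMN}. At a chiral critical point the condensate vanishes, and so does the spectral density at the origin, $\rho(\la)\sim|\la|^{\ka-1}$. Matrix models can be tuned to such a point in several ways. Polynomial potentials produce odd integers $\ka$ \cite{ADMNII}, and an external source produces the mean field value $\ka=4/3$ \cite{JV,BH,JNPZ}. Akemann and Vernizzi \cite{AV} showed that nonpolynomial potentials produce every noninteger $\ka>1$, with the microscopic variable $\xi=N^{1/\ka}\la$. The range $1<\ka<2$ was found independently by Janik \cite{Janik}. Both papers suggested applications to the chiral phase transition.

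Once the exponent can always be matched, the question is whether the correlations match too. It can be posed exactly in two-dimensional QED, the Schwinger model. With $N_f>1$ massless flavors this theory sits at a chiral critical point, and its density is predicted \cite{Smilga} to vanish with
\begin{equation}\label{kappa}
\ka=\frac{2N_f}{N_f+1}\in(1,2).
\end{equation}
Two flavors give $\ka=4/3$. Damgaard, Heller, Narayanan and Svetitsky \cite[Section V]{DHNS} asked whether the rescaled two-flavor spectrum is described by a critical matrix model, and named those of \cite{JNPZ,AV,Janik} as candidates. Later simulations found level spacings of unitary type but did not identify the microscopic law \cite{BHSV,LBH}.

A comparison with one particular kernel cannot settle the matter, since potentials and sources offer infinitely many further couplings. We need a property that survives every tuning. The models just mentioned are all \emph{polynomial ensembles} \cite{KS}: their eigenvalue density is a Vandermonde determinant times a second, arbitrary determinant. Our first main result is that this form alone forces the spectrum to be rigid.

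The logarithmic number variance goes back to Dyson and Mehta \cite{DM}. Sharp forms of rigidity are known for Gaussian and circular ensembles and for regular one-cut potentials \cite{Gus,NV,CFLW,BMP}, and for some explicit edge processes \cite{CC}. For one-matrix models with general weights, variance bounds follow from the symmetry of the kernel and the Christoffel--Darboux formula \cite{PS,BD}. A general polynomial ensemble has neither, and the general results we know assume control of the recurrence coefficients \cite{BD17,Hardy}.

We make no such assumption. Every compactly supported $C^2$ linear statistic has Gaussian tails, with a constant that is invariant under translation and dilation of the test function. The counting function has variance $O(\log N)$ and maximal deviation $O(\log N)$ as soon as the mean density and the typical size of the spectrum are bounded by a power of $N$. These are the orders of the Gaussian Unitary Ensemble. For chiral models there is a statement with no hypothesis at all. Given numbers $\la_i\ge0$, write
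\begin{equation}\label{Sigma}
n(s)=\#\{i:\la_i\le s\},\qquad
\Sigma^2(\la)=\frac1\la\int_\la^{2\la}\Var n(s)\,ds .
\end{equation}
Whenever the $\la_i^2$ form a polynomial ensemble, we prove with an absolute constant $C$ that
\begin{equation}\label{introM}
\Sigma^2(\la)\le C\log\bigl(2+\E\,n(3\la)\bigr)\qquad\text{for all }\la>0 .
\end{equation}

Our second main result is that the gauge theory behaves in the opposite way. Take $N_f>1$ massless flavors on a square torus of side $L$, in units of the photon mass. The number of Dirac eigenvalues below $\la$ is of order $L^2\la^\ka$ when $\la\le1$ and this quantity is large, so the scaling law of \cite{AV} is the right one. But
\begin{equation}\label{introG}
\Sigma^2(\la)\ge c\,\E\,n(3\la)\qquad\text{for }L^{-2/\ka}\le\la\le1,
\end{equation}
where $c>0$ depends only on $N_f$. A corresponding large deviation estimate passes to the microscopic limit. It shows that no sequence of polynomial ensembles, however tuned or rescaled, converges to a limit point of this spectrum.

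The exponent \eqref{kappa} also arises for Dirac fermions in a random vector potential \cite{LFSG,ShV}. Here it serves as an input for \eqref{introG}, and we include a proof of the bounds we use. The scalar susceptibility of the Schwinger model, which is related to eigenvalue fluctuations, was studied by field theoretic methods in \cite{SmV}. A linear number variance is familiar as a prediction for the Anderson transition \cite{CKL}.

Section \ref{models} defines the matrix models and derives an exact formula for the variance of the resolvent. In Section \ref{count} we prove the logarithmic bound for the counting function. Section \ref{gauge} introduces the Schwinger model and its scaling law. In Section \ref{fluct} we prove \eqref{introG} and exclude all polynomial ensembles. We conclude in Section \ref{con}. The trial functions needed for the gauge theory are constructed in the Appendix.

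\section{The matrix models and an exact variance formula}\label{models}

We begin with the class of models. A polynomial ensemble is a probability measure on $\R^N$ of the form
\begin{equation}\label{PE}
\frac1Z\,\Delta(x)\det_{1\le i,j\le N}[f_j(x_i)]\,\prod_{i=1}^N d\mu(x_i),
\qquad \Delta(x)=\prod_{i<j}(x_j-x_i).
\end{equation}
Here $\mu$ is a $\sigma$-finite Borel measure, possibly discrete, and the $f_j$ are real functions with $(1+|x|)^{N-1}f_j\in L^1(\mu)$. We require that $Z>0$ and that the density is nonnegative. In this section and the next, $C$ denotes absolute constants.

The choice $f_j=x^{j-1}w(x)$ gives the one-matrix model with weight $w$. In particular the chiral models of \cite{AV} have $x=\la^2\ge0$ and $w=x^\alpha\prod_f(x+m_f^2)e^{-NV(x)}$. The choice $f_j=e^{-N(V(x)-a_jx)}$ and its confluent limits give the models with an external source. In their chiral version, which includes \cite{JV,JNPZ}, Bessel functions replace the exponentials \cite{GW}. Other examples are the eigenvalues of either matrix in the two-matrix model \cite{EM}, the squared singular values of products of complex Gaussian matrices \cite{KS}, and the Muttalib--Borodin ensembles \cite{Bor}.

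The class is closed under three operations.
\begin{enumerate}
\item[(i)] Multiplying the density by $\prod_iw(x_i)$ and normalizing, where $w\ge0$ is bounded and $\E\prod_iw(x_i)>0$.
\item[(ii)] Increasing affine changes of variable.
\item[(iii)] For an ensemble on $[0,\infty)$ and $s>0$, the change of variable $y=(x-s)/(x+s)$. Indeed $\Delta(x)$ is a positive constant times $\Delta(y)\prod_i(x_i+s)^{N-1}$.
\end{enumerate}

We write $Y_g=\sum_ig(x_i)$ for linear statistics and $G(z)=\sum_i(x_i-z)^{-1}$ for the trace of the resolvent.

\begin{theorem}\label{thm1}
In every polynomial ensemble and for every nonreal $z$,
\begin{equation}\label{exact}
\E\,|G(z)-\E G(z)|^2
=\frac{1}{4(\im z)^2}\Bigl(1-\Bigl|\E\prod_{i=1}^N\frac{x_i-\bar z}{x_i-z}\Bigr|^2\Bigr)
\le\frac1{4(\im z)^2}.
\end{equation}
For every real, compactly supported $g\in C^2(\R)$ and every $t\in\R$,
\begin{equation}\label{subg}
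\log\E\,e^{t(Y_g-\E Y_g)}\le C\,t^2\,\|g\|_{L^1(\R)}\|g''\|_{L^1(\R)} .
\end{equation}
\end{theorem}

The identity in \eqref{exact} is a confluent case of the determinantal formula for ratios of characteristic polynomials \cite{BOS,ASW}. What matters here is the choice of conjugate arguments, for which the only model dependent term has a sign. We give a direct proof.

\begin{proof}
Let $\mathcal P$ be the space of complex polynomials of degree less than $N$. Since $Z\neq0$, the moment matrix $[\int x^{l-1}f_j\,d\mu]$ is invertible. For bounded $w$ we can therefore define an operator $T(w)$ on $\mathcal P$ by
\[
\int (T(w)p)\,f_j\,d\mu=\int w\,p\,f_j\,d\mu,\qquad j=1,\dots,N .
\]
It is linear in $w$, and $T(w)p=wp$ whenever $wp\in\mathcal P$. Andr\'eief's identity gives $\E\prod_iw(x_i)=\det T(w)$. The mixed derivative of $\log\det T(e^{sg+th})$ at $s=t=0$ yields
\begin{equation}\label{cov}
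\E[Y_gY_h]-\E Y_g\,\E Y_h=\Tr\bigl(T(gh)-T(g)T(h)\bigr).
\end{equation}
Take $h=B=(x-\bar z)/(x-z)$ and $g=\bar B=1/B$. If $p\in\mathcal P$ vanishes at $z$, then $Bp\in\mathcal P$, so $T(\bar B)T(B)p=p$. Hence $1-T(\bar B)T(B)$ has rank at most one, and its trace equals
\[
1-\det T(\bar B)\det T(B)=1-\Bigl|\E\prod_iB(x_i)\Bigr|^2 .
\]
Since $Y_B=N+(z-\bar z)G(z)$, this proves \eqref{exact}.

Let $\chi$ be a smooth function supported in $[-2,2]$ and equal to one on $[-1,1]$. For $\delta>0$ put $\tilde g(u+iv)=(g(u)+ivg'(u))\chi(v/\delta)$. The Cauchy--Pompeiu formula gives $Y_g=\pi^{-1}\int\db\tilde g(z)\,G(z)\,d^2z$, where
\[
2\db\tilde g=ivg''(u)\chi(v/\delta)+i\delta^{-1}\bigl(g(u)+ivg'(u)\bigr)\chi'(v/\delta).
\]
By Minkowski's inequality and \eqref{exact},
\[
(\Var Y_g)^{1/2}\le C\bigl(\delta\|g''\|_1+\|g'\|_1+\delta^{-1}\|g\|_1\bigr).
\]
Taylor's formula gives $\|g'\|_1\le2\delta^{-1}\|g\|_1+\delta\|g''\|_1$. Optimizing over $\delta$ we find $\Var Y_g\le C\|g\|_1\|g''\|_1$. Finally, the second derivative of $\log\E e^{tY_g}$ is the variance of $Y_g$ after reweighting by $\prod_ie^{tg(x_i)}$. By (i) it obeys the same bound for all $t$. Two integrations give \eqref{subg}.
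\end{proof}

The inequality in \eqref{exact} is an equality at $z=i$ for the weight $(1+x^2)^{-N}$, the stereographic image of the Circular Unitary Ensemble. The right hand side of \eqref{subg} does not change when $g$ is translated or dilated. The same bound thus holds macroscopically, microscopically and in every double scaling limit.

\section{Logarithmic rigidity}\label{count}

In this section we turn to the counting function $\cN(s)=\#\{i:x_i\le s\}$. Summing Theorem \ref{thm1} over dyadic scales would cost the square of a logarithm. To obtain a single logarithm we follow the zeros of the average characteristic polynomial as the weight is increased on one side of $s$.

\begin{theorem}\label{thm2}
In every polynomial ensemble, $\cN(s)$ is distributed as a sum of $N$ independent Bernoulli variables. If $0<a<b$ and
\begin{equation}\label{hyp}
\PP\bigl(a\le|x_i-s|\le b\ \text{ for all }i\bigr)\ge\tfrac12 ,
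\end{equation}
then $\Var\cN(s)\le C\log(2b/a)$.
\end{theorem}

For determinantal processes with a Hermitian kernel the Bernoulli representation is classical \cite{CL,HKPV}; see \cite{beta} for related arguments in $\beta$-ensembles. Our kernels are in general not Hermitian. For one-matrix models the logarithm is analogous to the bounds on singular values by Zolotarev numbers \cite{BT}. Those bounds rest on a min-max principle, which we replace by counting sign changes.

We take $s=0$ and study $n_+=N-\cN(0)$ through its generating function $F(\zeta)=\E\,\zeta^{n_+}$.

\paragraph{Reduction to finitely many nodes.}
By Andr\'eief's identity,
\[
F(\zeta)=\frac{\det(M_-+\zeta M_+)}{\det(M_-+M_+)},
\]
where $M_-$ and $M_+$ are the moment matrices on $(-\infty,0]$ and $(0,\infty)$. Choose short disjoint intervals $J_1<\dots<J_M$, each inside one of these half-lines and at least $N$ in each. Pick an interior point $y_k$ of $J_k$ and set $A_{jk}=\int_{J_k}f_j\,d\mu$. A maximal minor of $A$ is the integral of $\det[f_j(x_i)]$ over a box on which $\Delta>0$, so it is nonnegative.

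As the intervals shrink and exhaust the support of $\mu$, the matrices $[\sum_{\pm y_k>0}y_k^{l-1}A_{jk}]$ converge to $M_\pm$. In particular $A$ eventually has rank $N$. Now multiply $A$ on the right by $[\epsilon^{(k-l)^2}]_{k,l=1}^M$. For $0<\epsilon<1$ all minors of this matrix are positive \cite{GK}, and it tends to the identity as $\epsilon\to0$. By the Cauchy--Binet formula all maximal minors of the product are positive.

Thus $F$ is a limit of the generating functions of discrete ensembles, in which an $N$-element set $I$ of nodes has probability proportional to
\begin{equation}\label{disc}
\Delta(y_I)\det A_I>0 .
\end{equation}
If $\mu$ is carried by $\{a\le|x|\le b\}$, the nodes can be taken in this set. The Bernoulli representation and any bound on the variance pass to the limit, since $N$ is fixed. We therefore work with \eqref{disc} until the last step.

We use one classical fact \cite{GK}:
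\begin{equation}\label{sign}
\text{every nonzero real vector in $\ker A$ changes sign at least $N$ times.}
\end{equation}
To see this, suppose $v\in\ker A$ has fewer sign changes. Split the indices into $N$ consecutive nonempty blocks on each of which $v$ does not change sign. For each block add up its columns with coefficients $|v_k|$, or take any one of its columns if $v$ vanishes there. The resulting $N$ vectors have positive determinant. But $Av=0$ is a nontrivial linear relation among them.

\paragraph{The Bernoulli representation.}
For real $t$ let $w_t(y)=1/|y|$ for $y<0$ and $w_t(y)=e^t/|y|$ for $y>0$. Define the monic polynomial
\begin{equation}
p_t(x)=\frac1{Z_t}\sum_{|I|=N}\Delta(y_I)\det A_I\prod_{k\in I}w_t(y_k)\,(x-y_k),\qquad Z_t>0 .
\end{equation}
The vector $(w_t(y_k)p_t(y_k))_k$ lies in $\ker A$. Indeed, its product with row $j$ of $A$ can be regrouped as a sum over sets of $N+1$ nodes, and each term contains a determinant in which row $j$ is repeated. By \eqref{sign}, $p_t$ alternates strictly in sign on some $N+1$ nodes. Its zeros are therefore real and simple, they lie in $(y_1,y_M)$, and an interval free of nodes contains at most one of them.

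Let $\nu(t)$ be the number of positive zeros of $p_t$. As $t\to\pm\infty$, $p_t$ tends to a convex combination of products $\prod_{k\in I}(x-y_k)$ with all $\pm y_k>0$. Hence $\nu$ goes from $0$ to $N$. It can change only when $p_t(0)=0$, and then by at most one. The weight was chosen so that $p_t(0)$ is a positive multiple of $F(-e^t)$, which vanishes for at most $N$ values of $t$. So there are exactly $N$ such values $t_1<\dots<t_N$, and $\nu$ increases by one across each. It follows that
\begin{equation}\label{bern}
F(\zeta)=\prod_{j=1}^N\frac{\zeta+e^{t_j}}{1+e^{t_j}},\qquad
\Var n_+=\sum_j\frac{e^{t_j}}{(1+e^{t_j})^2}\le\sum_je^{-|t_j|}.
\end{equation}
This proves the first assertion of Theorem \ref{thm2}.

Assume now that all nodes satisfy $a\le|y_k|\le b$, and put $\Lambda=\log(b/a)$. We claim that, if neither $t$ nor $t+1$ is one of the $t_j$,
\begin{equation}\label{claim}
q\equiv\nu(t+1)-\nu(t)\le C(1+\Lambda).
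\end{equation}
As $q$ counts the $t_j$ in $(t,t+1)$, this and \eqref{bern} give $\Var n_+\le C(1+\Lambda)$. In proving \eqref{claim} we may assume $q\ge1$.

\paragraph{Counting real values of a rational function.}
Let $\Gamma=p_{t+1}/p_t$, and let $d\geq1$ be its degree after the $N-d$ common zeros are cancelled. For real $c$ let $m_-(c)$, $m_+(c)$ and $m(c)$ be the numbers of distinct solutions of $\Gamma=c$ on the negative axis, on the positive axis and in the upper half-plane. Nonreal solutions come in conjugate pairs, so
\begin{equation}\label{deg}
m_-(c)+m_+(c)+2m(c)\le d .
\end{equation}

Apply \eqref{sign} to $w_{t+1}p_{t+1}-c\,w_tp_t$. For all but at most one $c$, the function equal to $p_{t+1}-cp_t$ for $x<0$ and to $e\,p_{t+1}-cp_t$ for $x>0$ changes sign at least $N$ times. Its jump at the origin can account for a sign change only if $c$ lies in the closed interval $J$ with endpoints $\Gamma(0)$ and $e\Gamma(0)$. The common zeros account for at most $N-d$ sign changes. Therefore
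\[
m_-(c)+m_+(c/e)\ge d-\mathbf 1_J(c).
\]
Together with \eqref{deg} this gives
\[
2m(c)\le m_+(c/e)-m_+(c)+\mathbf 1_J(c).
\]

We integrate against $dc/|c|$. For small $|c|$, $m_+(c)$ is the number of positive zeros of $\Gamma$. For large $|c|$ it is the number of positive poles. These two numbers differ by $q$, so the integral of $m_+(c/e)-m_+(c)$ over either half-line telescopes to $q$. The interval $J$ contributes one. We obtain
\begin{equation}\label{flux}
\int_{\R}m(c)\,\frac{dc}{|c|}\le q+\frac12 .
\end{equation}

\paragraph{A lower bound for the same integral.}
In the upper half-plane let $\Phi=\log\Gamma$, where each linear factor is given an argument in $(0,\pi)$. Then $\im\Phi(iy)$ tends to $\pi q$ as $y\to0$ and to $0$ as $y\to\infty$. We show that \eqref{flux} limits how fast this change can take place.

For a disc $D$ in the upper half-plane, let $m_D(c)$ count the solutions of $\Gamma=c$ in $D$, and put $W(D)=\int m_D(c)\,dc/|c|$. Let $z$ be the center of $D$ and $r$ its radius. By Bloch's theorem \cite{Ahl}, $\Phi(D)$ contains a disc of radius $R=r|\Phi'(z)|/4$, with some center $\omega$. Suppose $R\ge\pi$. For each real $\tau$ with $|\tau-\re\omega|\le R/2$, this disc contains at least $R/(2\pi)$ points $\tau+i\pi j$ with integer $j$. Their preimages are distinct solutions of $\Gamma=\pm e^\tau$. Hence $W(D)\ge R^2/(2\pi)$. Whatever the value of $R$, we conclude that
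\begin{equation}\label{bloch}
r^2|\Phi'(z)|^2\le C\bigl(1+W(D)\bigr).
\end{equation}

First use the discs $D_y$ with center $iy$ and radius $y/2$. A given point lies in $D_y$ for a set of $y$ of logarithmic measure at most $\log3$. By \eqref{flux} and \eqref{bloch}, $\int_a^by^2|\Phi'(iy)|^2\,dy/y\le C(\Lambda+q)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{middle}
|\Phi(ia)-\Phi(ib)|\le C\sqrt{\Lambda(\Lambda+q)} .
\end{equation}

It remains to treat the two ends of the imaginary axis. Taking $r=\im z$ in \eqref{bloch}, and using conjugation symmetry, we have
\begin{equation}\label{point}
|\Gamma'(z)/\Gamma(z)|\le C\sqrt q\,/\,|\im z|
\end{equation}
for all nonreal $z$. In the disc $|z|<a$ the function $\Gamma$ has at most one zero and one pole, both real. Remove them, and let $g$ be the logarithmic derivative of what remains. Then $g$ is holomorphic in this disc and still obeys the bound \eqref{point}. On a circle $|z|=r<a$ we have $|z^2-r^2|=2r|\im z|$. The maximum principle for $(z^2-r^2)g(z)$, with $r\to a$, gives $|g(iy)|\le C\sqrt q/a$ for $0<y<a$. The argument of each removed factor changes by at most $\pi/2$ on this segment. Therefore
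\[
|\im\Phi(ia)-\pi q|\le C\sqrt q .
\]
The function $\Gamma(-1/z)$ also obeys \eqref{point}, and it has no zeros or poles in $|z|<1/b$. The same argument gives $|\im\Phi(ib)|\le C\sqrt q$. Adding \eqref{middle} we arrive at
\[
\pi q\le C\sqrt q+C\sqrt{\Lambda(\Lambda+q)},
\]
which implies \eqref{claim}.

\paragraph{Removing the restriction on the support.}
We have proved the variance bound for every polynomial ensemble carried by $\{a\le|x|\le b\}$. By (i), it applies to a general ensemble conditioned on the event in \eqref{hyp}. Let $\sigma_0^2\le C\log(2b/a)$ be the conditional variance of $n_+$, and $\sigma^2$ the unconditional one. By Chebyshev's inequality, some set of at most $4\sigma_0+1$ integers contains $n_+$ with unconditional probability at least $3/8$. On the other hand the Bernoulli representation gives, for every integer $k$,
\[
\PP(n_+=k)\le\frac1{2\pi}\int_{-\pi}^{\pi}|F(e^{i\theta})|\,d\theta
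\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\sigma^2(1-\cos\theta)}d\theta\le\frac C\sigma .
\]
Hence $\sigma\le C(\sigma_0+1)$. The proof of Theorem \ref{thm2} is complete. \hfill$\square$

\medskip
We draw two consequences. The first is global and the second is adapted to the origin of a chiral spectrum.

\begin{corollary}\label{cor1}
Let $N\ge2$ and $\eta\ge1$. Suppose that the mean eigenvalue measure of a polynomial ensemble has a density bounded by $N^\eta$, and that $\PP(\max_i|x_i|>N^\eta)\le1/4$. Then
\[
\sup_s\Var\cN(s)\le C\eta\log N,\qquad
\PP\Bigl(\sup_s|\cN(s)-\E\cN(s)|>C\eta\log N\Bigr)\le N^{-\eta}.
\]
\end{corollary}

\begin{proof}
For $|s|\le2N^\eta$, condition \eqref{hyp} holds with $a=N^{-\eta}/8$ and $b=3N^\eta$. For larger $|s|$ it holds with $a=|s|/2$ and $b=3|s|/2$. This bounds the variance. Apply Bernstein's inequality for Bernoulli sums at points $s_k$ with $\E\cN(s_k)=k$, for $k=1,\dots,N-1$, and take a union bound. By monotonicity, the supremum over $s$ exceeds the maximum over these points by at most one.
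\end{proof}

Both orders are attained by the Gaussian Unitary Ensemble \cite{Gus,CFLW}. The hypotheses do not involve an equilibrium measure, the number of cuts, or the distance from criticality. The Bernoulli representation also gives a central limit theorem for $\cN(s)$ along any sequence of polynomial ensembles in which its variance diverges.

\begin{corollary}\label{cor2}
If $\la_i\ge0$ and the $\la_i^2$ form a polynomial ensemble, then \eqref{introM} holds.
\end{corollary}

\begin{proof}
For $s\in[\la,2\la]$ let $j(s)$ be the least integer $j\ge0$ for which
\[
\E\,\#\{i:|\la_i-s|<2^{-j}\la\}\le\tfrac12 .
\]
By Fubini's theorem and Markov's inequality, the set where $j(s)>j$ has length at most $4\cdot2^{-j}\la\,\E n(3\la)$. The average of $j(s)$ over $[\la,2\la]$ is thus at most $C\log(2+\E n(3\la))$.

By (iii), the variables $y_i=(\la_i^2-s^2)/(\la_i^2+s^2)$ form a polynomial ensemble, and $n(s)$ counts the $y_i\le0$. Since $|y_i|\ge|\la_i-s|/(\la_i+s)$, with probability at least $1/2$ we have $2^{-j(s)}/5\le|y_i|\le1$ for all $i$. Theorem \ref{thm2} gives $\Var n(s)\le C(1+j(s))$.
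\end{proof}

\section{The Schwinger model and its critical scaling}\label{gauge}

We now describe the gauge theory. Space-time is the square torus of side $L$, and $|x-y|$ denotes the distance on it. All flavors are massless and have the same boundary conditions. Only the sector of zero topological charge has nonzero weight. Up to a gauge transformation the field is then
\[
A_\mu=\epsilon_{\mu\nu}\partial_\nu\phi+2\pi h_\mu/L ,
\]
where $\phi$ has zero average and $h\in[-\frac12,\frac12]^2$. The determinant of one flavor is $\exp(-\frac1{2\pi}\int|\nabla\phi|^2)$ times a function of $h$ \cite{SW}. We use units in which the photon mass $e\sqrt{N_f/\pi}$ equals one, $e$ being the charge. After the fermions are integrated out, $\phi$ and $h$ are independent, and $\phi$ has the Gaussian weight
\begin{equation}\label{action}
\exp\Bigl(-\frac{N_f}{2\pi}\int\bigl(|\nabla\phi|^2+(\nabla^2\phi)^2\bigr)\,d^2x\Bigr).
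\end{equation}
We take this standard representation as the definition of the model. It makes sense for real $N_f$, and we assume $N_f>1$ throughout. From here on $c$ and $C$ denote positive constants depending only on $N_f$.

Put
\begin{equation}
X=2\phi,\qquad \ga^2=\frac2{N_f}<2,\qquad\text{so that}\quad 2+\ga^2=\frac4\ka .
\end{equation}
The field $X$ is almost surely continuous. Uniformly in $L\ge1$,
\begin{equation}\label{covX}
\E X(x)X(y)=\frac{2\pi\ga^2}{L^2}\sum_{p\in(2\pi/L)\mathbb Z^2\setminus\{0\}}\frac{e^{ip\cdot(x-y)}}{p^2(1+p^2)}
=\ga^2\log\frac{L}{1+|x-y|}+O(1).
\end{equation}
To see the second equality, split the propagator as $p^{-2}-(1+p^2)^{-1}$. Apart from the factor $\ga^2$, the first term gives the Green function of the torus, $\log(L/|x-y|)+O(1)$. The second gives the periodized Bessel function $K_0$ minus its average, which is $\log(1+|x-y|^{-1})+O(1)$.

The Dirac operator has off-diagonal blocks $Q=-2ie^{\phi}\db e^{-\phi}$ and $Q^*$, where $2\db=\partial_1+i\partial_2$. The constant field $h$ is absorbed into twisted boundary conditions. The positive Dirac eigenvalues $\la_1\le\la_2\le\dots$ are the singular values of $Q$. Equivalently, the $\la_i^2$ are the min-max values of
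\begin{equation}\label{ray}
\frac{\int|2\db f|^2e^{X}\,d^2x}{\int|f|^2e^{X}\,d^2x}
\end{equation}
over $H^1$ functions $f$ with these boundary conditions. This definition needs only the continuity of $X$; compare \cite{EV}. Adding a constant to $X$ does not change the spectrum.

We define $n$ and $\Sigma^2$ by \eqref{Sigma}. All estimates below are proved at fixed $h\ne0$, with constants independent of $h$. They remain true after averaging over $h$. For the variance this is because it dominates the mean conditional variance.

Let $0<\la\le1$ and suppose that
\begin{equation}\label{nbar}
\bar n\equiv L^2\la^\ka\ge1 .
\end{equation}
We divide the torus into $K^2$ square cells of side $\ell=L/K$, where $K=\lfloor\sqrt{\bar n}\rfloor$. Then
\begin{equation}\label{cells}
\bar n/4\le K^2\le\bar n,\qquad 1\le\la^{-\ka/2}\le\ell\le2\la^{-\ka/2}.
\end{equation}
Identify a cell with $[-4,4]^2\subset\mathbb C$ by a translation and a dilation. We call $\{|z|<1\}$ its \emph{core} and $\{2\le|z|\le3\}$ its \emph{ring}. The following lemma is proved in the Appendix.

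\begin{lemma}\label{cell}
For every square of side $\ell\in[1,L]$ there is an event of probability at least $3/4$, on which we call the square good, with the following property. For each $r\ge1$ there is an $r$-dimensional space of $H^1$ functions $w$, supported in $\{|z|\le3\}$ and with $\db w=0$ off the ring, such that
\begin{equation}\label{trial}
\int|2\db w|^2e^X\,d^2x\le R_r\,\ell^{-4/\ka}\int_{\rm core}|w|^2e^X\,d^2x .
\end{equation}
The constants $R_r\ge1$ depend only on $r$ and $N_f$.
\end{lemma}

By Markov's inequality, in any division into such squares at least half are good with probability at least $1/2$.

\begin{proposition}\label{scal}
Let $N_f>1$, $0<\la\le1$ and $\bar n\ge1$. Then $\E\,n(3\la)\le C\bar n$. If $\bar n\ge C$, then also $\PP(n(\la)\ge c\bar n)\ge1/2$.
\end{proposition}

\begin{proof}
For the lower bound use $K'=\lfloor L(\la^2/R_1)^{\ka/4}\rfloor$ squares per side. Each good square carries a trial function whose quotient \eqref{ray} is at most $\la^2$. The supports are disjoint, so $n(\la)$ is at least the number of good squares.

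For the upper bound we approximate $Q^{-1}$ by an operator of finite rank, as in \cite{BS}. Up to a phase, $Q^{-1}=e^{X/2}Se^{-X/2}$, where $S$ has the symbol $(p_1+ip_2)^{-1}$ on the lattice of momenta shifted by $h$. Multiply the symbol by a smooth function of $Lp$ that vanishes near zero and equals one for $|Lp|\ge1$. This affects at most one Fourier mode. On $\R^2$ the new symbol has a kernel that decays rapidly beyond distance $L$. Poisson summation therefore gives, for the modified kernel $S'$ on the torus,
\[
|S'(x)|\le C|x|^{-1},\qquad|\nabla S'(x)|\le C|x|^{-2},
\]
uniformly in $h$ and $L$.

For $x$ in the cell with center $x_j$, subtract $S'(x_j-y)\mathbf 1_{|x_j-y|>2\ell}$ from $S'(x-y)$. The subtracted kernel has rank at most $K^2$, and the remainder $E$ satisfies
\[
|E(x,y)|\le C\min\bigl(|x-y|^{-1},\ \ell\,|x-y|^{-2}\bigr).
\]
Let $U_1$ and $U_2$ have the kernel $e^{X(x)/2}E(x,y)e^{-X(y)/2}$, restricted to $|x-y|\le1$ and to $|x-y|>1$ respectively. The inequalities for singular values of a sum give, in terms of Schatten norms,
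\[
n(3\la)\le1+K^2+(6\la)^4\|U_1\|_4^4+(6\la)^2\|U_2\|_2^2 .
\]

In $\|U_1\|_4^4=\Tr(U_1^*U_1)^2$ the four points are at bounded distance. By \eqref{covX} the exponential factor has bounded expectation. Since $|x|^{-1}\mathbf 1_{|x|\le1}\in L^{4/3}$, Young's inequality gives $\E\|U_1\|_4^4\le CL^2$. Again by \eqref{covX}, $\E e^{X(x)-X(y)}\le C(1+|x-y|)^{\ga^2}$. As $0<\ga^2<2$,
\[
\E\|U_2\|_2^2\le CL^2\int_{|x|>1}|x|^{\ga^2}\min\bigl(|x|^{-2},\ell^2|x|^{-4}\bigr)\,d^2x\le CL^2\ell^{\ga^2}.
\]
Finally $\la^4\le\la^\ka$, and $\la^2\ell^{\ga^2}\le C\la^\ka$ by \eqref{cells}.
\end{proof}

The microscopic variables are therefore
\begin{equation}\label{micro}
\xi_i=(L^2)^{1/\ka}\,\la_i .
\end{equation}
This is the scaling law of \cite{AV}, with the volume in place of $N$. By Proposition \ref{scal}, the point processes $\{\xi_i\}$ are tight in the vague topology as $L\to\infty$. Every limit point has infinitely many points with probability at least $1/2$.

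\section{Loss of rigidity at the critical point}\label{fluct}

So far the gauge theory resembles a multicritical matrix model. We now show that its fluctuations are different. The reason is that a change of the field inside one cell, at bounded cost in action, creates any fixed number of new small eigenvalues. These are approximate zero modes of Aharonov--Casher type \cite{AC}. The eigenvalues already present are displaced by a bounded total amount, however strong the change is.

\begin{theorem}\label{thm3}
Let $N_f>1$, $0<\la\le1$ and $\bar n=L^2\la^\ka\ge1$. Then
\begin{equation}\label{var}
\Sigma^2(\la)\ge\Var\Bigl(\frac1\la\int_\la^{2\la}n(s)\,ds\Bigr)\ge c\,\bar n .
\end{equation}
For every $R>0$ there is a constant $C_R$, depending only on $R$ and $N_f$, such that
\begin{equation}\label{ld}
\PP\bigl(n(\la)\ge R\,\bar n\bigr)\ge e^{-C_R\bar n}.
\end{equation}
\end{theorem}

Together with Proposition \ref{scal}, the bound \eqref{var} gives \eqref{introG}.

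\begin{proof}
The first inequality in \eqref{var} is Jensen's inequality. Write
\[
H(X)=\frac1\la\int_\la^{2\la}n(s)\,ds .
\]
Fix a smooth function $0\le u\le1$ with compact support in $\{1<|z|<4\}$ and equal to one on the ring. Let $u_j$ be its copy in the cell $\cC_j$. Fix $r$, to be chosen below, and define $t$ by $e^t=8R_r$. We compare the spectra of $X$ and $X-tu_j$.

\emph{Changing one cell.} Norms are taken in $L^2(e^Xd^2x)$, and a subscript restricts the domain of integration. Let $\mathcal V$ be the span of the eigenfunctions of \eqref{ray} with $\la_i\le2\la$. Let $\tau_j$ be the trace on $\mathcal V$ of the quadratic form $\|v\|^2_{\cC_j}$, so that
\begin{equation}\label{tau}
\sum_j\tau_j=n(2\la).
\end{equation}
Let $\mathcal W_j$ be the space given by Lemma \ref{cell} if $\cC_j$ is good, and $\{0\}$ otherwise. By \eqref{cells}, $\|2\db w\|^2\le R_r\la^2\|w\|_{\rm core}^2$ on $\mathcal W_j$. In particular $\|w\|_{\rm core}$ is a norm on $\mathcal W_j$.

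Take $v\in\mathcal V$ and $w\in\mathcal W_j$. Off the ring, $\db w=0$ and $e^{-tu_j}\le1$. On the ring, $2e^{-tu_j}=1/(4R_r)\le1$. Hence
\[
\int|2\db(v+w)|^2e^{X-tu_j}\le\|2\db v\|^2+\tfrac14\la^2\|w\|_{\rm core}^2 .
\]
The weight is unchanged on the core and outside the cell, and $w$ vanishes outside the cell. Hence
\[
\int|v+w|^2e^{X-tu_j}\ge\|v\|^2-\|v\|_{\cC_j}^2+\|v+w\|^2_{\rm core}
\ge\|v\|^2-2\|v\|_{\cC_j}^2+\tfrac12\|w\|_{\rm core}^2 .
\]
For $s\in[\la,2\la]$ these two inequalities give
\begin{equation}\label{form}
\int\bigl(|2\db(v+w)|^2-s^2|v+w|^2\bigr)e^{X-tu_j}
\le\|2\db v\|^2+8\la^2\|v\|_{\cC_j}^2-s^2\|v\|^2-\tfrac14\la^2\|w\|_{\rm core}^2 .
\end{equation}

Let $(\la_i')^2$ be the ordered eigenvalues of the form $\|2\db v\|^2+8\la^2\|v\|^2_{\cC_j}$ on $\mathcal V$. The right hand side of \eqref{form} is negative definite on a subspace of $\mathcal V\oplus\mathcal W_j$ of dimension $\#\{i:\la_i'<s\}+\dim\mathcal W_j$. By \eqref{form} itself, the map $(v,w)\mapsto v+w$ is injective on that subspace. The field $X-tu_j$ therefore has at least this many eigenvalues below $s$.

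Now $\la_i'\ge\la_i$, and comparing traces gives $\sum_i((\la_i')^2-\la_i^2)=8\la^2\tau_j$. The intervals $[\la_i,\la_i']\cap[\la,2\la]$ thus have total length at most $4\la\tau_j$. Integrating over $s$ we obtain
\begin{equation}\label{gain}
H(X-tu_j)-H(X)\ge r\,\mathbf 1_{\{\cC_j\text{ good}\}}-4\tau_j .
\end{equation}
The loss $4\tau_j$ does not depend on $r$. Sum over $j$ and take expectations. By \eqref{tau}, \eqref{cells} and Proposition \ref{scal}, we can fix $r$, depending only on $N_f$, so that
\begin{equation}\label{total}
\sum_j\E\bigl[H(X-tu_j)-H(X)\bigr]\ge\tfrac34rK^2-4\,\E n(2\la)\ge K^2 .
\end{equation}

\emph{The cost of the change.} The Cameron--Martin norm of $X$ is given by
\[
\|u\|_{\rm CM}^2=\frac1{2\pi\ga^2}\int\bigl(|\nabla u|^2+(\nabla^2u)^2\bigr)\,d^2x .
\]
We may subtract from $u_j$ its average, which changes neither this norm nor the spectrum. The $u_j$ are orthogonal because their gradients have disjoint supports. Moreover $\|u_j\|_{\rm CM}\le C$, because $\ell\ge1$.

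Let $D_j$ be the density of the law of $X-tu_j$ with respect to that of $X$. By the Cameron--Martin formula the $D_j$ are independent, with $\E D_j=1$ and $\E D_j^2\le e^{Ct^2}$. We may assume $\Var H<\infty$. Then \eqref{total} reads
\[
K^2\le\Cov\Bigl(H,\sum_jD_j\Bigr)\le\bigl(\Var H\cdot K^2e^{Ct^2}\bigr)^{1/2},
\]
and \eqref{var} follows. This way of bounding a variance from below is in the spirit of \cite{WA}.

\emph{Changing all cells.} Now take $r=\lceil8R\rceil$, again with $e^t=8R_r$, and consider $X-t\sum_ju_j$. For this field the quotient \eqref{ray} is at most $\la^2/8$ on $\bigoplus_j\mathcal W_j$. With probability at least $1/2$, this space has dimension at least $rK^2/2\ge R\bar n$. The law of the shifted field has density $\prod_jD_j$. The Cauchy--Schwarz inequality gives
\[
\tfrac12\le\E\Bigl[\mathbf 1_{\{n(\la)\ge R\bar n\}}\prod_jD_j\Bigr]
\le\PP\bigl(n(\la)\ge R\bar n\bigr)^{1/2}e^{Ct^2K^2}.
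\]
Since $1\le K^2\le\bar n$, this proves \eqref{ld}.
\end{proof}

We can now compare the two sides in the microscopic limit. The case $\theta=2$ below is the one relevant for chiral matrix models.

\begin{theorem}\label{thm4}
Let $N_f>1$ and $\theta>0$. Let $\{\xi_i\}$ be any limit point in law, as $L\to\infty$, of the rescaled Dirac spectrum \eqref{micro} of the massless Schwinger model. Then no sequence of polynomial ensembles converges in law to $\{\xi_i^\theta\}$ in the vague topology on $\R$.
\end{theorem}

\begin{proof}
Fix a compactly supported $g\in C^2(\R)$ with $0\le g\le1$, equal to one on $[0,1]$ and to zero on $[2^\theta,\infty)$. For $\xi\ge1$ put $Y=\sum_ig(\xi_i^\theta/\xi^\theta)$. This is a continuous function of the point configuration. At finite $L$ it lies between $n(\la)$ and $n(2\la)$, where $\la=L^{-2/\ka}\xi$ and $\bar n=\xi^\ka$. For large $L$ we have $\la\le1$. By Proposition \ref{scal} and \eqref{ld}, there are constants $C_1,C_2$ independent of $\xi$ such that
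\[
\PP(Y\le C_1\xi^\ka)\ge\tfrac12,\qquad \PP(Y\ge2C_1\xi^\ka)\ge e^{-C_2\xi^\ka}.
\]
Both events are closed, so both bounds hold in the limit. If $Y'$ is an independent copy of $Y$, then
\begin{equation}\label{low}
\PP(Y-Y'\ge C_1\xi^\ka)\ge\tfrac12e^{-C_2\xi^\ka}.
\end{equation}

Suppose that $\{\xi_i^\theta\}$ is a limit of polynomial ensembles. The bound \eqref{subg} is invariant under dilation. By Fatou's lemma it gives $\E e^{t(Y-Y')}\le e^{C_gt^2}$ for all $t$, with $C_g$ independent of $\xi$. The probability in \eqref{low} is then at most $\exp(-C_1^2\xi^{2\ka}/4C_g)$. For large $\xi$ this is a contradiction.
\end{proof}

In Theorem \ref{thm4} the potential, the source, the mass terms and the scale of the matrix model may depend on $N$ in any way. At $N_f=2$ the theorem excludes the critical model of \cite{JNPZ} and the chiral nonpolynomial models with $\ka=4/3$, together with all their double scaling limits.

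\section{Conclusions}\label{con}

We have shown that rigidity is a property of the whole class of polynomial ensembles. The variance of the resolvent obeys a sharp bound that holds for all weights. Compactly supported $C^2$ linear statistics have Gaussian tails on every scale. The variance of the counting function is at most a constant times the logarithm of the ratio of the two scales in \eqref{hyp}. The proofs use only the Vandermonde factor and the positivity of the measure. Tuning such a model can change the exponent of the density, as in \cite{AV}, but cannot weaken these bounds.

In the massless Schwinger model with $N_f>1$, the multicritical scaling law holds and the rigidity fails. Each space-time cell of side $\la^{-\ka/2}$ contributes its own fluctuation to the number of eigenvalues below $\la$. Consequently no polynomial ensemble reproduces the microscopic spectrum, which settles the question raised in \cite{DHNS}. The inequalities \eqref{introM} and \eqref{introG} hold at finite size and suggest the number variance as the observable to measure on the lattice. They say nothing about nearest neighbor spacings, so they do not conflict with the level repulsion seen in \cite{BHSV}.

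Several questions remain. We have not determined the best constant in Theorem \ref{thm2}, nor an upper bound matching \eqref{var}. The gauge theory was treated only in the continuum and without dynamical masses. We expect a similar obstruction at a continuous chiral transition governed by local critical fluctuations in higher dimensions. Our proof does not reach that case, because it uses the explicit form \eqref{ray} of the two-dimensional Dirac operator.

\appendix
\section{The local trial functions}

In this Appendix we prove Lemma \ref{cell}. A fixed smooth trial function would give a quotient of order $\ell^{-2}$. To gain the further factor $\ell^{-\ga^2}$, we adapt $\db w$ to the weight $e^{-X}$.

Write $X_\cB$ for the average of $X$ over a square $\cB$. On the given square $\cC$, in the coordinate $z\in[-4,4]^2$, define
\[
d\nu_\pm=\ell^{-\ga^2/2}e^{\pm(X-X_\cC)}\,d^2z .
\]
We call $\cC$ good if every disc $D\subset\cC$ of radius $s\le1$ satisfies
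\begin{equation}\label{mass}
\nu_\pm(D)\ge c_0s^{\alpha},
\end{equation}
where $c_0,\alpha>0$ are constants depending only on $N_f$, chosen next.

\paragraph{Good squares are likely.}
For a square $\cB$ of side $\sigma\le L$ in the torus put
\[
Z^\pm_\cB=\sigma^{-2-\ga^2/2}\int_\cB e^{\pm(X-X_\cB)}\,d^2x .
\]
We claim that
\begin{equation}\label{tail}
\PP(Z_\cB^\pm\le e^{-t})\le Ce^{-ct^2},\qquad t>0 .
\end{equation}
If $\sigma\le1$, Jensen's inequality gives $Z^\pm_\cB\ge1$. If $\sigma>1$, then by \eqref{covX} the field $X-X_\cB$ has covariance $\ga^2\log(\sigma/(1+|x-y|))+O(1)$ on $\cB$. Hence $\E Z_\cB^\pm\ge c$ and, because $\ga^2<2$, $\E(Z_\cB^\pm)^2\le C$.

Put $P(s)=\PP(\log Z_\cB^\pm\le s)$. The Paley--Zygmund and Markov inequalities give constants $s_0>0$ and $0<\delta<1/4$ such that
\[
P(-s_0)\le1-2\delta,\qquad P(s_0)\ge1-\delta .
\]
The variable $\log Z_\cB^\pm$ is a convex function of the Gaussian field. By Ehrhard's inequality \cite{Ehr}, $\Psi^{-1}(P(s))$ is concave in $s$, where $\Psi$ is the standard normal distribution function. Comparing the three points $-t<-s_0<s_0$ gives $\Psi^{-1}(P(-t))\le C-ct$, and \eqref{tail} follows. This use of Ehrhard's inequality is taken from \cite{PV}.

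Now let $\cB$ be one of the $4^j$ dyadic subsquares of $\cC$ of generation $j\ge0$. Then
\[
\nu_\pm(\cB)=64\cdot2^{-j(2+\ga^2/2)}Z^\pm_\cB\,e^{\pm(X_\cB-X_\cC)},
\]
and $\Var(X_\cB-X_\cC)\le C(j+1)$ by \eqref{covX}. The inequalities $Z_\cB^\pm\ge e^{-t(j+1)}$ and $|X_\cB-X_\cC|\le t(j+1)$ fail with probability at most $Ce^{-ct^2(j+1)}$. For a large fixed $t$, they hold for all dyadic subsquares simultaneously with probability at least $3/4$. Every disc contains a dyadic square of comparable size. This gives \eqref{mass} for suitable $c_0$ and $\alpha$.

\paragraph{Point values of holomorphic functions.}
Assume \eqref{mass}. Let $\Omega$ be the core or the interior of the ring, and let $d(z)$ be the distance to $\partial\Omega$. Every function $F$ holomorphic near the closure of $\Omega$ satisfies
\begin{equation}\label{eval}
\sup_{z\in\Omega}d(z)^\alpha|F(z)|^2\le C\int_\Omega|F|^2\,d\nu_\pm .
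\end{equation}
Indeed, let the supremum be attained at $z_0$. On the disc of radius $d(z_0)/2$ about $z_0$ we have $|F|\le2^{\alpha/2}|F(z_0)|$. Cauchy's estimate for $F'$ then gives $|F|\ge|F(z_0)|/2$ on a disc of radius $c\,d(z_0)$. Applying \eqref{mass} to this disc proves \eqref{eval}.

\paragraph{The construction.}
Fix $0\le m<r$. By \eqref{eval} and Cauchy's formula on $|z|=5/2$, the coefficient of $z^{-m-1}$ is a bounded functional on Laurent polynomials, for the norm of $L^2(\nu_-)$ on the ring. The Riesz representation theorem provides a function $g_m$ on the ring with
\[
\int|g_m|^2d\nu_-\le C_r,\qquad
\int g_m(\zeta)\,\zeta^{-k-1}d\nu_-(\zeta)=\delta_{km}\quad\text{for all }k\in\mathbb Z .
\]
Here and below $C_r$ depends only on $r$ and $N_f$. Define
\[
w_m(z)=\int\frac{g_m(\zeta)}{\zeta-z}\,d\nu_-(\zeta).
\]
Expanding the kernel shows that $w_m=z^m$ for $|z|<2$ and $w_m=0$ for $|z|>3$. Furthermore $\db_zw_m=-\pi g_m\,d\nu_-/d^2z$. This is square integrable, because $X$ is continuous. As $w_m$ has compact support, it belongs to $H^1$.

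Let $w=\sum_{m<r}a_mw_m$. Returning to the coordinate $x$ on the torus, we find
\begin{align*}
\int|2\db w|^2e^Xd^2x&=4\pi^2e^{X_\cC}\ell^{-\ga^2/2}\int\Bigl|\sum_ma_mg_m\Bigr|^2d\nu_- ,\\
\int_{\rm core}|w|^2e^Xd^2x&=\frac1{64}\,e^{X_\cC}\ell^{2+\ga^2/2}\int_{|z|<1}\Bigl|\sum_ma_mz^m\Bigr|^2d\nu_+ .
\end{align*}
The first integral on the right is at most $C_r\sum_m|a_m|^2$. By \eqref{eval} and Cauchy's formula on $|z|=1/2$, the second is at least $C_r^{-1}\sum_m|a_m|^2$. Since $2+\ga^2=4/\ka$, this proves \eqref{trial}. \hfill$\square$

\end{document}
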